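# Nearly Tight Bounds for Approximating the Clique–Coloring Program by Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the zero-one program that asks for a largest clique in an $l$-colorable graph on $n$ vertices. Jukna and Schnitger showed that a cutting-plane proof excluding cliques on more than $rl$ vertices has length exponential in $\min\{l,n/rl\}^{1/4}$. Later sunflower arguments essentially removed the fourth root, but not the minimum. We remove the minimum. If $l\ge\log^3 n$ and $rl=n^{1-\delta}\le n/\log^{70}n$, then every such proof has length $n^{\Omega(\delta^2 l)}$, even with split cuts, while split cuts give a proof of length $n^{O(\delta l)}$. Thus, for fixed $\delta>0$ and $l\ge\log^3n$, the optimal length is $n^{\Theta(l)}$ for every approximation factor $r\le n^{1-\delta}/l$.

*Key words:* Cutting planes, monotone real circuits, clique problem, inapproximability, spread lemma

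## 1. Introduction

An algorithm that certifies an approximate solution of a maximization problem must prove an upper bound on the optimum. One expects a weak bound to be easier to prove than the exact one. For algorithms based on a fixed proof system, this expectation can be tested without unproven hypotheses. We show that, for cutting planes, it can fail even at polynomially large approximation factors.

Let $P$ be the polyhedron defined by the inequalities derived so far. An inequality is a *split cut* if, for some integer vector $\pi$ and integer $\pi_0$, it is valid on both $P\cap\{\pi^Tx\le\pi_0\}$ and $P\cap\{\pi^Tx\ge\pi_0+1\}$. Gomory–Chvátal cuts, obtained by rounding nonnegative combinations of inequalities, are a special case. To certify that an integer objective is at most $v$, one adds the constraint that it is at least $v+1$ and derives $0\le-1$. The *length* of this proof is the number of derived inequalities.

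Pudlák [20] proved exponential lower bounds for Gomory–Chvátal proofs with unrestricted coefficients by translating them into monotone real circuits. Dash [8, 9] extended the translation to branching on variables and to split cuts. Jukna and Schnitger [14] applied it to approximation.

*Note.* We use the term *cutting-plane proof* as in [14]: arbitrary split cuts and branchings on 0-1 variables are allowed. Logarithms are binary.

### 1.1. Our result

The program in question maximizes $x_1+\dots+x_n$ over the integer points with $0\le x_i,y_{i,j},z_{i,c}\le1$ that satisfy, for all $1\le i\ne j\le n$ and $1\le c\le l$,

$$x_i+x_j-y_{i,j}\le 1,\tag{1}$$

$$z_{i,c}+z_{j,c}+y_{i,j}\le2,\tag{2}$$

$$z_{i,1}+\dots+z_{i,l}=1.\tag{3}$$

Here $y$ encodes a graph, $x$ a clique in it, and $z$ a proper $l$-coloring, so the optimum is $l$. Let $F_{l,r}$ be the integer infeasible system obtained by adding $x_1+\dots+x_n\ge rl+1$.

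The main theorem of [14] states that proofs for $F_{l,r}$ have length exponential in $\min\{l,n/rl\}^{1/4}$. The related circuit bounds of Alon and Boppana [2] have since been improved, beginning with Cavalar, Kumar and Rossman [7]. The closest results are the following.

- Błasiok and Meierhöfer [5] proved that monotone boolean circuits need size $n^{\Omega(\epsilon^2l)}$ to separate $k$-cliques from random graphs without $l$-cliques, provided that $kl<n^{1-\epsilon}/\log n$.
- De Rezende and Vinyals [10] treated cliques versus colorings by lifting, which also covers cutting planes. For $r=1$ they obtain $n^{\Omega(l)}$ up to $l\le n^{1/2-\epsilon}$.
- Andrades [4] derived bounds of up to $2^{\Omega(\sqrt n)}$ for monotone boolean circuits from Rao's theorem on matchings [22]. These concern $l\ge n/2$, and hence gaps of at most 2.

For $r\ge2$, we know of no earlier bound whose exponent exceeds $\min\{l,n/rl\}$ by more than logarithmic factors. We show that the term $n/rl$ does not belong there.

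**Theorem 1.** *Let $n$ be sufficiently large, and let $l,r$ be positive integers with $l\ge\log^3n$ and $rl\le n/\log^{70}n$. Write $rl=n^{1-\delta}$. The minimum length $T$ of a cutting-plane proof of integer infeasibility of $F_{l,r}$ satisfies*

$$n^{c\delta^2l}\le T\le n^{2\delta l},$$

*where $c>0$ is an absolute constant.*

The two exponents differ by a factor $O(1/\delta)$, which is always $O(\log n)$. For fixed $\delta$ they have the same order, and proving $\sum x_i\le rl$ is as hard as proving $\sum x_i\le l$, up to a polynomial.

For example, let $l=n^{0.9}$ and $r=n^{0.09}$. The bound of [14] is $\log T=\Omega(n^{1/400})$, and $\min\{l,n/rl\}$ is only $n^{0.01}$. Theorem 1 gives $\log T=\Theta(n^{0.9}\log n)$.

## 2. Tools we use

The lower bound combines a new result on circuits with a known interpolation theorem.

A *monotone real circuit* of size $N$ is a sequence of gates $g_1,\dots,g_N$ with output $g_N$. Each gate is an input variable or a nondecreasing real function of two earlier gates. An *$(l,k)$-clique function* is a monotone boolean function of the edges of an $n$-vertex graph that accepts all graphs containing a $k$-clique and rejects all $l$-colorable graphs.

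**Theorem 2.** *Let $n$ be sufficiently large and $\log^3n\le l<k\le n/\log^{69}n$. Every monotone real circuit computing an $(l,k)$-clique function has size*

$$\exp\left(\Omega\left(\frac{l\log^2(n/k)}{\log n}\right)\right).$$

This is our main contribution. It is proved in the Appendix.

**Theorem 3** (Pudlák [20], Dash [8, 9]; see [14, Theorem 3]). *Let $F=F_1(x,y)\wedge F_2(y,z)$ be an infeasible system in 0-1 variables, where the $y$-variables have only nonpositive coefficients in $F_1$. Suppose that $F$ has a cutting-plane proof of length $T$. Then some monotone real circuit, of size polynomial in $T$ and the size of $F$, outputs 1 on every $\alpha$ for which $F_1(x,\alpha)$ has a 0-1 solution, and 0 on every $\alpha$ for which $F_2(\alpha,z)$ has one.*

We also need two probabilistic facts. A random set $Y$ is *$\kappa$-spread* if $\Pr[U\subseteq Y]\le\kappa^{-|U|}$ for every set $U$.

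**Lemma 4** (Spread lemma [3, 21]; for this weighted form see [24, Theorem 7]). *There is a constant $C_0\ge1$ with the following property. Let $n\ge2$, and let $Y$ be a $\kappa$-spread random subset of a finite set, with $|Y|\le n$. Let $W$ include each element independently with probability at least $C_0(\log n)/\kappa$. Then, with probability at least $1-10^{-4}$, the set $W$ contains a set from the support of $Y$.*

**Lemma 5** (Bonami [6]). *For independent uniform signs $\varepsilon_u$ and $s\ge2$,*

$$\Big\|\sum_{|S|=j}c_S\prod_{u\in S}\varepsilon_u\Big\|_s\le s^{j/2}\Big(\sum_S c_S^2\Big)^{1/2}.$$

## 3. Proof of Theorem 1

*Lower bound.* Let $F_1$ consist of (1), the inequality $\sum x_i\ge rl+1$, the bounds on $x$, and $-y_{i,j}\le0$. Let $F_2$ consist of the remaining constraints. Theorem 3 yields a monotone real circuit of size $(nT)^{O(1)}$ for an $(l,k)$-clique function with $k=rl+1$. Since $n/k\ge n^\delta/2\ge\log^{69}n$, Theorem 2 gives $nT\ge n^{\Omega(\delta^2l)}$. The factor $n$ is absorbed because $\delta^2l\ge\log n$.

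*Upper bound.* We first derive

$$\sum_{i\in A}x_i\le l\tag{4}$$

for a given set $A$ of $l+1$ vertices, say $A=\{1,\dots,l+1\}$. Fix a color $c$ and put $w_i=x_i+z_{i,c}-1$. Adding (1) and (2) gives $w_i+w_j\le1$. We then obtain $w_i+\dots+w_j\le1$ by induction on $j-i$: add $w_i+w_j\le1$ to the inequalities for the intervals $[i,j-1]$ and $[i+1,j]$, halve, and round. Summing the inequality for $[1,l+1]$ over all colors and using (3) gives $l\sum_{i\in A}x_i\le l^2+l-1$. This rounds to (4).

Now split the vertices into $r$ blocks of size at most $\lceil n/r\rceil$. Consider one block, say $\{1,\dots,m\}$. For $0\le j\le m$ and $A\subseteq\{1,\dots,j\}$ with $|A|\le l+1$, let $I(A,j)$ be the inequality

$$|A|+\sum_{j<i\le m}x_i\le l+n\sum_{i\in A}(1-x_i).$$

If $|A|=l+1$, it follows from (4) and the bounds on $x$. If $|A|\le l$ and $j=m$, it follows from these bounds alone. Otherwise it is a split cut: it follows from $I(A,j+1)$ when $x_{j+1}\le0$, and from $I(A\cup\{j+1\},j+1)$ when $x_{j+1}\ge1$.

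Adding the inequalities $I(\emptyset,0)$ of all blocks gives $\sum x_i\le rl$. The total length is at most $n^{O(1)}(2en/rl)^l\le n^{2\delta l}$. ∎

## 4. Conclusion

For fixed $\delta>0$, $l\ge\log^3n$ and $rl\le n^{1-\delta}$, enumerating sets of $l+1$ vertices gives a cutting-plane proof for $F_{l,r}$ that is optimal up to a polynomial.

Two questions remain. The first is whether $\delta^2$ can be replaced by $\delta$ in Theorem 1. The second concerns the range $rl>n/\log^{70}n$, which our theorem does not cover. We have not optimized the constant 70, but our use of the spread lemma requires some logarithmic slack. In particular, we do not know whether length $2^{\Omega(l)}$ is always necessary when $rl=n/10$.

## 5. Appendix: Proof of Theorem 2

We delete a few cliques and colorings at each gate. Then we walk from the output to an input, keeping a structured family of cliques and one of colorings that the current gate separates. This outline comes from the lifting theorems of [12, 16, 10].

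In the sunflower arguments cited above, the spread lemma is applied with exponentially small error. This forces the spread, which is at most about $n/k$, to exceed the exponent of the lower bound. We apply it only with constant error, to *both* families, and restore both families at every step. A signed measure shows that the restored families can be chosen compatibly.

### 5.1. Notation and parameters

A *$p$-random* subset includes each element independently with probability $p$. The *$p$-measure* of a family is the probability that a $p$-random subset of $[n]$ belongs to it. For a gate $g$ and $X\subseteq[n]$, let $g(X)$ be its value on the clique with vertex set $X$. For a coloring $h\in[l]^n$, let $g(h)$ be its value on the graph joining all pairs of differently colored vertices. Set

$$\lambda=(n/k)^{1/23},\qquad p=4\lambda^{-23},\qquad q=\lambda^{-10},\qquad \kappa=\lambda^{21},\qquad s=\lambda^2,$$

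$$t=\lceil16C_0\log n\rceil,\quad d=\Big\lfloor\frac{l\log\lambda}{10t}\Big\rfloor,\quad d'=\Big\lfloor\frac{l}{4t^2}\Big\rfloor,\quad a=\Big\lfloor\frac d{100}\Big\rfloor,\quad b=\lceil4a\log n\rceil.$$

Since $l,\lambda\ge\log^3n$, for large $n$ we have

$$d'=\Omega(\log n),\qquad 2d'\le d\le l/10,\qquad (l/d)^2\le\lambda,\qquad b\le5a\log n.$$

We will show that the circuit has size at least $\lambda^a/20$. This suffices, because $a\log\lambda=\Omega(l\log^2(n/k)/\log n)$.

### 5.2. Restoring the two families

The next two lemmas rest on the standard maximization argument for finding spread subfamilies [13, 15]. In the first, an auxiliary random set handles all forbidden sets $T$ at once. A union bound over them would be too expensive.

**Lemma 6.** *Let $g$ be a real function on a family $\mathcal X\subseteq2^{[n]}$. After deleting a subfamily of $p$-measure at most $\lambda^{-a}$, every remaining $X$ has the following property. For every $T\subseteq[n]\setminus X$ with $|T|\le b$, there are a set $S\subseteq X$ with $|S|\le a$ and a random member $X'$ of the original family $\mathcal X$ such that $X'\setminus S$ is $\kappa$-spread, and always $X'\cap T=\emptyset$ and $g(X')\ge g(X)$.*

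*Proof.* Put $\eta=a/b$, so that $\eta\le1/2$ and $\kappa p/\eta\le1/(4\lambda)$. Let $Z$ be an $\eta$-random subset of $[n]$, and let $X$ be a $(p/\eta)$-random subset of $Z$. Then $X$ is $p$-random. Call $(X,Z)$ *bad* if $X\in\mathcal X$ and there are no $S$ and $X'$ as in the statement for $T=[n]\setminus Z$.

Fix $Z$, and suppose that $(X,Z)$ is bad with conditional probability $\beta>0$. Let $Y$ be $X$ conditioned on this event, and choose $S$ maximizing $\kappa^{|S|}\Pr[S\subseteq Y]$. Let $X'$ be $Y$ conditioned on $S\subseteq Y$. By maximality, $X'\setminus S$ is $\kappa$-spread. The set minimizing $g$ on the support of $X'$ forms a bad pair with $Z$, so $|S|>a$. Comparing $S$ with $\emptyset$ gives

$$1\le\kappa^{|S|}\Pr[S\subseteq Y]\le(\kappa p/\eta)^{|S|}/\beta.$$

Hence $\beta\le(4\lambda)^{-a}$.

Delete every $X$ with $\Pr[\text{bad}\mid X]\ge4^{-a}$. By Markov's inequality, the deleted family has $p$-measure at most $\lambda^{-a}$. For a remaining $X$ and an admissible $T$,

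$$\Pr[Z\cap T=\emptyset\mid X]\ge(1-\eta)^b\ge4^{-a}.$$

So some $Z$ avoids $T$ and does not form a bad pair with $X$. ∎

Call $B\subseteq[l]^n$ *$J$-dense* if its members agree on $J$, its size is at least $2^{-b}l^{n-|J|}$, and the set $\{(u,h(u)):u\notin J\}$ is $(l/2)$-spread for uniform $h\in B$.

**Lemma 7.** *Let $g$ be a real function on $\mathcal H\subseteq[l]^n$. After deleting at most $\lambda^{-a}l^n$ colorings, every remaining $h$ has the following property. For every $S\subseteq[n]$ with $|S|\le a$, there are a set $J\supseteq S$ with $|J|\le b$ and a $J$-dense subset $B$ of the original family $\mathcal H$ such that all $h'\in B$ satisfy $h'|_J=h|_J$ and $g(h')\le g(h)$.*

*Proof.* Fix $S$, and let $\mathcal E$ be the set of $h\in\mathcal H$ for which the property fails at $S$. Suppose that $\mathcal E$ has density at least $n^{-3a}$. Choose $J\supseteq S$ and $\tau\in[l]^J$ maximizing

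$$2^{-|J\setminus S|}\Pr\big[h\in\mathcal E\ \big|\ h|_J=\tau\big],$$

where $h$ is uniform in $[l]^n$. Averaging over $\tau$ for $J=S$ shows that the maximum is at least $n^{-3a}\ge2^{-b}$. Thus $|J|\le a+3a\log n\le b$, and the set $B=\{h\in\mathcal E:h|_J=\tau\}$ has the required size. By maximality it is $J$-dense. But then the member of $B$ maximizing $g$ has the property at $S$, a contradiction.

There are at most $n^{2a}$ sets $S$, so the failing colorings have total density at most $n^{-a}\le\lambda^{-a}$. ∎

### 5.3. Short and long lists

A *list assignment* $L$ on $V\subseteq[n]$ gives each vertex a *short list* of 2 colors and a *long list* of $t$ colors. In a random list assignment, all entries are independent and uniform in $[l]$. A coloring *fits* $L$ if every vertex of $V$ gets a color from one of its lists, and at most $2b$ vertices of $V$ do not get a color from their short list. We call the latter vertices *exceptional*.

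Long lists alone would cost a factor $\log n$ in the exponent of Theorem 2. The short lists avoid this loss. Their role in the next proof resembles one round of the fragment argument in [3, 18].

**Lemma 8.** *If $B$ is $J$-dense, then with probability at least $1/2$ some member of $B$ fits a random list assignment on $V=[n]\setminus J$.*

*Proof.* We use a weak form of the intersection theorem for words [1, 11]: if any two words of $\mathcal E\subseteq\{0,1,2\}^V$, equal or not, agree in more than $2b$ positions, then $\mathcal E$ has density $\alpha\le2^{-2b}$. For completeness, here is a proof. Let $i(\omega,\omega')$ count agreements, and let

$$\phi(z)=9^{-|V|}\sum_{\omega,\omega'\in\mathcal E}(1+2z)^{i(\omega,\omega')}(1-z)^{|V|-i(\omega,\omega')}.$$

Fourier expansion on $\mathbb Z_3^V$ gives $\phi(z)=\sum_\gamma|\widehat{1_{\mathcal E}}(\gamma)|^2z^{|\operatorname{supp}\gamma|}$. So $\phi(0)=\alpha^2$, and $|\phi|\le\alpha$ on the unit disc. Also, $\phi$ has a zero of order at least $2b$ at $-1/2$. Divide $\phi$ by $((2z+1)/(2+z))^{2b}$, which has modulus 1 on the unit circle. The maximum principle gives $2^{2b}\alpha^2\le\alpha$.

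Now view $B$ as a subset of $[l]^V$ of density at least $2^{-b}$. Let $h_0,h_1,h_2$ be independent uniform colorings of $V$. For a word $\omega$, put $h_\omega(u)=h_{\omega(u)}(u)$. Call $\omega$ *lonely* if $h_\omega\in B$ and every $\omega'$ with $h_{\omega'}\in B$ agrees with $\omega$ in more than $2b$ positions.

The lonely words always have density at most $2^{-2b}$, and by symmetry all words are equally likely to be lonely. So, conditioned on $h_0\in B$, the zero word is lonely with probability at most $2^{-b}$.

Use $(h_1(u),h_2(u))$ as the short list of $u$. By Markov's inequality, with probability at least $1-2^{1-b}$ these lists have the following property. For at least half of all $h_0\in B$ there is a set $E=E(h_0)$ with $|E|\le2b$ such that some member of $B$ equals $h_0$ on $E$ and uses the short lists elsewhere.

Fix such short lists, and choose $h_0$ uniformly among these colorings. The set $Y=\{(u,h_0(u)):u\in E\}$ is $(l/4)$-spread. It suffices that the long lists contain a set from the support of $Y$.

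Give each vertex an independent Poisson number of random colors, with mean $t/2$. Each vertex–color pair then appears independently with probability $1-e^{-t/(2l)}\ge t/(4l)$, so Lemma 4 applies to $Y$. The probability that some vertex gets more than $t$ colors is at most $ne^{-t/6}=o(1)$. Hence the long lists succeed with probability at least $1-10^{-4}-o(1)$. ∎

### 5.4. A signed measure

Fix $V\subseteq[n]$ and a set $F$ of at most $d$ colors. Partition the other colors into $P$ and $P'$, where $|P|=4d$. Given a list assignment, call $U\subseteq V$ *proper* if the $2|U|$ entries of its short lists are distinct colors of $P$, and all entries of its long lists lie in $P'$. Call it *strongly proper* if, in addition, these $t|U|$ long entries are distinct. Both properties pass to subsets.

Let $Q=1-(1-q)^3$. In this subsection, $W$ is a $Q$-random subset of $V$, and $L$ is an independent random list assignment. We construct a signed measure under which small subsets of $W$ behave as if they were proper. The construction is in the spirit of the pattern matrix method [23] and of Nullstellensatz lifting [19]. Truncated density expansions are also used in [24].

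**Lemma 9.** *There is a real function $M(W,L)$ such that $M(\mathcal A,\mathcal B):=\mathbb E[M(W,L)1_{\mathcal A}(W)1_{\mathcal B}(L)]$ has the following properties.*

*(a) If $\Pr[\mathcal A]\ge1/2$ and $\Pr[\mathcal B]\ge1/2$, then $M(\mathcal A,\mathcal B)\ge1/8$.*

*(b) Suppose that all members of $\mathcal A$ contain a set $e$ with $|e|\le2$. If $e$ is proper for no member of $\mathcal B$, then*

$$|M(\mathcal A,\mathcal B)|\le2\lambda^{1-d}\Pr[\mathcal B]^{1-1/s}.$$

*If $e$ is strongly proper for no member of $\mathcal B$, the same bound holds with $d'$ in place of $d$.*

*Proof.* Call a system of functions $(\rho_U)$ *consistent* if $\rho_\emptyset=1$, each $\rho_U$ depends only on the lists of $U$, and averaging $\rho_U$ over the lists of $u\in U$ gives $\rho_{U\setminus\{u\}}$.

*Step 1: local densities.* For the moment, draw the long entries uniformly from $P'$. For $|T|\le d'$, let $\zeta_T$ be the indicator that the long entries of $T$ are distinct, divided by its expectation. When a vertex is added, the conditional probability that the entries stay distinct depends only on $|T|$. It is at least $1-d't^2/|P'|\ge1/2$. So $(\zeta_T)$ is consistent for this distribution, and $\zeta_T\le2^{|T|}$. For arbitrary $U$, put

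$$\xi_U=\sum_{S\subseteq U,\ |S|\le d'}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\zeta_T.$$

The inner sum has mean zero over the list of any $u\in S$, so $(\xi_U)$ is consistent too. Moreover, $|\xi_U|\le4^{|U|}$, and $\xi_U=\zeta_U$ when $|U|\le d'$.

Return to entries uniform in $[l]$. Let $\pi_j$ be the probability that a given $j$-element set is proper. For $|U|\le d$, put $\rho_U=\xi_U/\pi_{|U|}$ if $U$ is proper, and $\rho_U=0$ otherwise.

Given any lists for which $U\setminus\{u\}$ is proper, the set $U$ is proper with probability $\pi_{|U|}/\pi_{|U|-1}$. Conditioned on this, the long entries of $u$ are independent and uniform in $P'$. Hence $(\rho_U)$ is consistent. For $1\le j\le d$,

$$\pi_j/\pi_{j-1}\ge(2d/l)^2(1-5d/l)^t\ge(2d/l)^2\,2^{-10dt/l}\ge4\lambda^{-2}.$$

Therefore $|\rho_U|\le\lambda^{2|U|}$. By construction, $\rho_U$ vanishes if $U$ is not proper. For $|U|\le d'$, it vanishes if $U$ is not strongly proper.

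*Step 2: the measure.* Let $W_u$ be the indicator of $u\in W$, and let $\theta=Q/(1-Q)\le4q$. Put

$$\chi_S(W)=\prod_{u\in S}\frac{W_u-Q}{\sqrt{Q(1-Q)}},\qquad\psi_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\rho_U,$$

$$M(W,L)=\sum_{|S|\le d}\theta^{|S|/2}\chi_S(W)\psi_S(L).$$

For a function $f(W)$, write $Mf(L)=\mathbb E_W[M(W,L)f(W)]$. The $\chi_S$ form an orthonormal basis. Expanding a monomial in this basis gives

$$M\Big(\prod_{u\in U}W_u\Big)=Q^{|U|}\sum_{S\subseteq U}\psi_S=Q^{|U|}\rho_U\qquad(|U|\le d).\tag{5}$$

*Step 3: decay.* We claim that every $f=\sum_{|S|=j}c_S\chi_S$ satisfies

$$\|Mf\|_s\le\lambda^{-j}\|f\|_2.\tag{6}$$

We may assume $j\le d$. Let $L^*$ be an independent copy of $L$, and let $L^U$ use $L^*$ on $U$ and $L$ elsewhere. Put

$$\Delta_S=\sum_{U\subseteq S}(-1)^{|U|}\rho_S(L^U).$$

Then $|\Delta_S|\le(2\lambda^2)^j$, and $\mathbb E_{L^*}\Delta_S=\psi_S(L)$ by consistency.

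Exchanging the lists of $u$ in $L$ and $L^*$ negates $\Delta_S$ if $u\in S$, and preserves it otherwise. So $\sum c_S\Delta_S$ has the same distribution as $\sum c_S\Delta_S\prod_{u\in S}\varepsilon_u$, where the $\varepsilon_u$ are independent uniform signs. Apply Jensen's inequality, and then Lemma 5 for fixed $L,L^*$:

$$\|Mf\|_s\le\theta^{j/2}\Big\|\sum_Sc_S\Delta_S\Big\|_s\le\big(2\lambda^2\sqrt{\theta s}\big)^j\|f\|_2\le(4\lambda^{-2})^j\|f\|_2.$$

This proves (6).

*Step 4: the two estimates.* The constant term of $1_{\mathcal A}$ contributes $\Pr[\mathcal A]\Pr[\mathcal B]$ to $M(\mathcal A,\mathcal B)$. By (6), the other terms contribute at most $\sum_{j\ge1}\lambda^{-j}\le1/8$ in absolute value. This gives (a).

For (b), write

$$1_{\mathcal A}=\prod_{u\in e}W_u\cdot\sum_{S\cap e=\emptyset}c_S\chi_S=f_1+f_2,$$

where $f_1$ collects the terms with $|S|\le d-2$. Then $f_1$ is a combination of monomials $\prod_{u\in U}W_u$ with $U\supseteq e$ and $|U|\le d$. By (5), $Mf_1$ vanishes on $\mathcal B$.

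The function $f_2$ is orthogonal to $f_1$, so $\|f_2\|_2\le1$. It involves only basis functions of degree at least $d-1$. By (6), $\|Mf_2\|_s\le2\lambda^{1-d}$, and Hölder's inequality gives the first bound. The same argument with $d'$ in place of $d$ gives the second. ∎

### 5.5. Walking down the circuit

Suppose that $g_1,\dots,g_N$ computes an $(l,k)$-clique function, and that $N<\lambda^a/20$. Start with $\mathcal X_0=2^{[n]}$ and $\mathcal H_0=[l]^n$. Obtain $\mathcal X_i$ and $\mathcal H_i$ from $\mathcal X_{i-1}$ and $\mathcal H_{i-1}$ by the deletions of Lemmas 6 and 7 for the function $g_i$.

A *position at $g_i$* consists of families $A\subseteq\mathcal X_{i-1}$ and $B\subseteq\mathcal H_{i-1}$, and sets $R\subseteq J\subseteq[n]$ with $|R|\le d$ and $|J|\le b$, such that:

- **(P1)** $g_i(X)>g_i(h)$ for all $X\in A$ and $h\in B$.
- **(P2)** With probability at least $0.9$, the union of $R$ and a $q$-random subset of $[n]\setminus J$ contains a member of $A$.
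- **(P3)** $B$ is $J$-dense, and its members are injective on $R$.

There is a position at the output. Take $R=J=\emptyset$, $A=\{X\in\mathcal X_{N-1}:|X|\ge k\}$ and $B=\mathcal H_{N-1}$. Condition (P1) is clear. Since $pn=4k$, the family $A$ has $p$-measure at least $0.95-o(1)$, and $q\ge p$ gives (P2). The family $B$ has density at least $0.95$, which gives (P3).

There is no position at an input. If $g_i$ is the variable of the edge $uv$, then (P1) says that all members of $A$ contain $u$ and $v$, while all members of $B$ give them the same color. Since $q<0.9$, condition (P2) forces $u,v\in R$. This contradicts (P3).

The following lemma therefore completes the proof of Theorem 2.

**Lemma 10.** *If there is a position at a gate $g_i$ with inputs $g_{j_1}$ and $g_{j_2}$, then there is a position at $g_{j_1}$ or at $g_{j_2}$.*

*Proof.* Let $(A,B,R,J)$ be the position, and put $V=[n]\setminus J$. We may assume that all members of $A$ avoid $J\setminus R$, because the others play no role in (P2).

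For $X\in A$ and $c\in\{1,2\}$, we have $X\in\mathcal X_{j_c}$. Use the property from Lemma 6 for $g_{j_c}$, with $T=J\setminus R$. Denote the resulting set by $S_c(X)$, and the support of the resulting random member by $A_c(X)\subseteq\mathcal X_{j_c-1}$. Put

$$S(X)=(S_1(X)\cup S_2(X))\setminus R\subseteq V.$$

*Step 1: few sets $S(X)$ suffice.* This step is a simple form of DNF sparsification; compare [17].

Let $W_0,W_1,W_2$ be independent $q$-random subsets of $V$. When $R\cup W_0$ contains members of $A$, select one by a fixed rule. Let $\alpha$ be the distribution of the selected set, given that it exists, and let $f(W)=\Pr_{X\sim\alpha}[S(X)\subseteq W]$.

For $X\sim\alpha$, the distribution of $W_1\cup S(X)$ has density at most $q^{-2a}f$ with respect to that of $W_1$. Hence $f(W_1\cup S(X))\le q^{2a}/20$ has probability at most $1/20$. The function $f$ is monotone, and the selected set satisfies $S(X)\subseteq W_0$. So by (P2),

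$$\Pr[f(W_0\cup W_1)>q^{2a}/20]\ge0.9\cdot0.95>0.85.$$

Take $D=\lceil60q^{-2a}\rceil$ independent samples from $\alpha$. If $f(W)>q^{2a}/20$, the probability that no sample $X$ has $S(X)\subseteq W$ is at most $e^{-3}<0.05$. We can therefore fix $X_1,\dots,X_D\in A$ such that $W_0\cup W_1$ contains some $S(X_m)$ with probability at least $0.8$.

*Step 2: two large families.* Call $W\subseteq V$ *rich for $X$* if the following holds for each $c\in\{1,2\}$. For a $q$-random subset $W'$ of $R\cup W$, the set $S_c(X)\cup W'$ contains a member of $A_c(X)$ with probability at least $0.99$. Supersets of rich sets are rich.

All members of $A_c(X)$ lie in $R\cup V$. A $q$-random subset of $R\cup W_2$ includes the elements of $R\cup V$ independently, each with probability at least $q^2=\lambda/\kappa$. By Lemma 4 and Markov's inequality, $W_2$ is rich for any fixed $X$ with probability at least $0.98$.

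Let $\mathcal A$ consist of those $W\subseteq V$ for which there is an index $m$ such that $S(X_m)\subseteq W$ and $W$ is rich for $X_m$. Fix such an index $m(W)$ for each $W\in\mathcal A$. The union $W_0\cup W_1\cup W_2$ is $Q$-random, and it belongs to $\mathcal A$ with probability at least $0.8\cdot0.98>1/2$.

Let $\mathcal B$ consist of the list assignments $L$ on $V$ that some member of $B$ fits, and fix such a member $h(L)$ for each. By Lemma 8, $\Pr[\mathcal B]\ge1/2$.

A pair $(W,L)\in\mathcal A\times\mathcal B$ determines $X=X_{m(W)}$ and $h=h(L)$. For $c=1,2$, we have $h\in\mathcal H_{j_c}$. So Lemma 7 for $g_{j_c}$ supplies a set $J_c\supseteq S_c(X)$ and a $J_c$-dense family $B_c\subseteq\mathcal H_{j_c-1}$. We fix these as functions of $m(W)$ and $L$.

*Step 3: for some pair, $h$ is injective on $(J_1\cup J_2)\cap(R\cup W)$.* Suppose that there is no such pair. Consider the following deterministic protocol, in which Alice holds $W\in\mathcal A$ and Bob holds $L\in\mathcal B$.

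1. Bob sends the exceptional vertices of $h$ with their colors.
2. If two of them lie in $W$ and have the same color, Alice names such a pair $e$, and the protocol stops. Otherwise she sends $m(W)$.
3. Bob sends the vertices of $J_1\cup J_2$ with their colors.
4. Alice finds two equally colored vertices in $(J_1\cup J_2)\cap(R\cup W)$. She names the set $e$ of those among the two that lie in $W$.

We use Lemma 9, taking for $F$ the set of colors that the members of $B$ give to $R$.

If the protocol stops in round 2, then the two long lists of $e$ share a color, so $e$ is not strongly proper. If it stops in round 4, then $e\ne\emptyset$ by (P3), and $e$ is not proper. Indeed, if $|e|=1$, then one of its lists contains a color of $F$. If $|e|=2$, then at most one of its vertices is exceptional, since the protocol passed round 2. So either two short lists share a color, or a short list and a long list do. Neither is possible for a proper set.

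The transcripts partition $\mathcal A\times\mathcal B$ into rectangles $\mathcal A'\times\mathcal B'$, and Lemma 9(b) applies to each of them.

Each message of Bob is a set of at most $2b$ vertex–color pairs, so it has at most $(nl+1)^{2b}\le n^{5b}$ possible values. Once Alice's messages are fixed, the corresponding sets $\mathcal B'$ are disjoint, and there are at most $n^{10b}$ of them. By concavity,

$$\sum_{\mathcal B'}\Pr[\mathcal B']^{1-1/s}\le n^{10b/s}\le2^{d'}.$$

The last inequality holds because $10b(\log n)/s\le l/\log^4n\le d'$.

Alice has at most $n^2$ choices for $e$ and $D\le61\lambda^{d/5}\le\lambda^{d-d'}$ choices for the index. Summing over all rectangles, we obtain

$$\frac18\le M(\mathcal A,\mathcal B)\le2n^2\,2^{d'}\big(\lambda^{1-d'}+D\lambda^{1-d}\big)\le8n^2(2/\lambda)^{d'-1}.$$

The right-hand side tends to 0, because $d'=\Omega(\log n)$ and $\lambda\to\infty$. This contradiction shows that the desired pair exists.

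*Step 4: the new position.* Fix such a pair. Since $g_i(X)>g_i(h)$ and the gate is monotone, there is a $c$ with $g_{j_c}(X)>g_{j_c}(h)$. All $X'\in A_c(X)$ and $h'\in B_c$ then satisfy

$$g_{j_c}(X')\ge g_{j_c}(X)>g_{j_c}(h)\ge g_{j_c}(h').\tag{7}$$

Let $W'$ be a $q$-random subset of $R\cup W$. Say that it *fails* if $S_c(X)\cup W'$ contains no member of $A_c(X)$. By richness, it fails with probability at most $0.01$. So the conditional probability of failure given $W'\cap J_c$ exceeds $0.1$ with probability at most $0.1$. Also,

$$\Pr[|W'\cap J_c|>a]\le qb/a<1/2.$$

Hence there is a value $R_0$ of $W'\cap J_c$ with $|R_0|\le a$ for which the conditional probability of failure is at most $0.1$.

Put $R'=S_c(X)\cup R_0$. Then $|R'|\le2a\le d$. Since $S(X)\subseteq W$, we also have $R'\subseteq J_c\cap(R\cup W)$.

We check that $(A_c(X),B_c,R',J_c)$ is a position at $g_{j_c}$. Condition (P1) is (7). Condition (P2) follows from the choice of $R_0$, because a $q$-random subset of $[n]\setminus J_c$ contains a $q$-random subset of $(R\cup W)\setminus J_c$. Finally, $B_c$ is $J_c$-dense, and its members agree with $h$ on $J_c$. By Step 3 they are injective on $R'$, which gives (P3). ∎
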